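\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathsf{err}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Endpt}{\textsc{Endpoint}}

\title{The optimal coverage error of private confidence intervals\\ for the median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without privacy, order statistics give a confidence interval for the median with exactly nominal coverage and asymptotically optimal length. We determine, to within logarithmic factors, how close a differentially private interval can come. Over $\beta$-H\"older densities, the optimal coverage error of an efficient one-sided bound is $\sqrt n\,(n\eps)^{-(1+\beta)}$. For fixed $\eps$, that of an efficient two-sided interval is $n^{-(3+5\beta)/2}$. More generally, the minimax exponent is a step function of the permitted length, and we identify every step: intervals $\ell$ standard errors long can achieve error $n^{-\Theta(\ell^4)}$ and no better. The lower bounds allow approximate differential privacy, and explicit pure differentially private algorithms attain them.
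\end{abstract}

\section{Introduction}

We judge a confidence interval by its length and by how close its coverage is to the advertised level. For regular one-dimensional problems, differential privacy costs nothing in length to first order~\cite{Smith11}. Much less is known about its cost in coverage. Chadha, Duchi, and Kuditipudi~\cite{CDK24} give a general private bootstrap with coverage error $O(\log n/(\eps\sqrt n))$ for statistics that admit Edgeworth expansions. They leave open whether private methods can reach the higher-order accuracy of non-private ones. Behind this lies a question about all algorithms: does privacy itself limit the accuracy of coverage?

We show that it does, and we find the limit for the median, one of the three benchmark tasks in~\cite{CDK24}. The median isolates the effect of privacy. A randomized choice of order statistics has coverage error exactly zero~\cite{ZZ05}, so privacy is responsible for any error that cannot be removed.

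Let $X_1,\ldots,X_n$ be i.i.d.\ from a distribution $P$ whose density is positive and $\beta$-H\"older near its median $\theta(P)$. The coverage error of an interval $C_n$ is
\[
\err(C_n)=\sup_{P}\big|\P(\theta(P)\in C_n)-(1-\alpha)\big|.
\]
Our contributions are as follows.
\begin{enumerate}
\item[(1)] For asymptotically efficient one-sided bounds, the optimal private coverage error is
\[
\sqrt n\,(n\eps)^{-(1+\beta)}
\]
(Theorems~\ref{thm:one-up} and~\ref{thm:one-low}). This holds for $n^{-a}\le\eps\le1$ with $a<1/2$, up to constants if $\eps\le1/\log n$ and up to logarithms otherwise. For fixed $\eps$, second-order accuracy $O(1/n)$ is therefore impossible when $\beta<1/2$ and attainable when $\beta>1/2$. For merely continuous densities the lower bound is $1/(\eps\sqrt n)$.
\item[(2)] For two-sided intervals and fixed $\eps$, we find the full tradeoff between length and accuracy (Theorems~\ref{thm:two-up} and~\ref{thm:two-low}). A Gaussian moment problem defines thresholds $\ell_k\asymp\sqrt k$. If the expected length may be $\ell\in(\ell_k,\ell_{k+1})$ standard errors, the minimax coverage error is $n^{-\gamma_k}$ up to logarithms, where
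\begin{equation}\label{eq:gamma}
\gamma_k=\frac{k(k+1)}4+\beta\,\frac{k(k+3)}4 .
\end{equation}
The first step begins at the efficient length and has $\gamma_2=(3+5\beta)/2$.
\end{enumerate}
In particular, no general method can privatize confidence intervals while preserving both the order of their length and the order of their coverage error.

The exponents have a simple origin. An exact test of ``the median is $t$'' jumps by about $n^{-1/2}$ as $t$ crosses an observation. A private endpoint must spread this jump over a distance $1/(n\eps)$, and so it cannot follow features of the density at smaller scales. A two-sided interval cancels the first-order effect of these features. It can then estimate the second-order effect, whose jumps are much smaller, at a much finer resolution. Repeating this produces the scales $n^{-1},n^{-3/2},n^{-2},\ldots$, which appear in both the algorithms and the lower bounds.

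\subsection{Related Work}

Private resampling methods for confidence intervals include those of Chadha et al.~\cite{CDK24}, Shoham et al.~\cite{SSVL25}, and Pandey et al.~\cite{PSLM26}. The last two give asymptotically nominal coverage for quantiles. The rate in~\cite{CDK24} does not apply to the median, which lacks the required expansion. Drechsler et al.~\cite{DGMSS22} construct finite-sample valid, conservative private intervals for the median. Awan and Slavkovi\'c~\cite{AS20} give exact private binomial and sign tests, so a single hypothesized median can be tested exactly. The obstruction we find appears only when one releases an interval. The earlier privacy lower bounds we know of concern length~\cite{KV18}, estimation error~\cite{TVZ20}, or bias~\cite{KMRSSU23}, rather than coverage error.

Without privacy, Hall and Jing~\cite{HJ95} and Calonico et al.~\cite{CCF22} study optimal worst-case coverage error, and Chen and Hall~\cite{CH93} use higher-order kernels in quantile intervals.

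We borrow several ideas. Our starting point is the order statistic with Laplace-perturbed rank, which~\cite{CDK24} use inside a threshold search. The floor on our sampling density resembles the smoothed inverse sensitivity mechanism~\cite{AD20}. Estimating and removing coverage error is the principle of bootstrap calibration~\cite{Beran87}, and we carry it out with classical Abel--Goncharov interpolation~\cite{Davis63}. The lower bounds use the multiplicative stability of private outputs under small changes in total variation~\cite{KV18} and a Hunt--Stein type averaging argument.

\section{Preliminaries and notation}

Fix $\alpha\in(0,1)$, $\beta>0$, and $M\ge4$. The class $\cP_\beta$ contains the distributions $P$ on $\R$ that have median $\theta=\theta(P)\in[-M,M]$ and, on $[\theta-1/M,\theta+1/M]$, a density $f\ge1/M$ with $\|f\|_{C^\beta}\le M$. The norm bounds the derivatives of order at most $\lceil\beta\rceil-1$ and the H\"older constant, with exponent $\beta-\lceil\beta\rceil+1$, of the last of these. The class $\cP_0$ asks instead that $f$ be continuous with $1/M\le f\le M$ there. The supremum defining $\err$ is over $\cP_\beta$.

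Let $\hat\theta_n$ be the $\lceil n/2\rceil$th order statistic, clipped to $[-M,M]$. Its asymptotic standard error is $\sigma/\sqrt n$, where $\sigma=\sigma(P)=1/(2f(\theta))$. Intervals are closed, and may be empty or unbounded. An upper bound $U_n$, with $C_n=(-\infty,U_n]$, is \emph{efficient} if for every $P\in\cP_\beta$,
\[
U_n=\hat\theta_n+z_{1-\alpha}\,\sigma/\sqrt n+o_P(n^{-1/2}).
\]

A randomized interval is $(\eps,\delta)$-differentially private if $\P(C_n\in O\mid x)\le e^\eps\,\P(C_n\in O\mid x')+\delta$ for all events $O$ and all samples $x,x'$ differing in one observation. We omit $\delta$ when it is zero, and always take $\eps\le1$. The minimax coverage error at length $\ell$ is
\[
\mathfrak M_n(\ell)=\inf\Big\{\err(C_n): C_n\text{ is $(\eps,\delta)$-private and }\E_P|C_n|\le \ell\,\sigma(P)/\sqrt n\text{ for all }P\in\cP_\beta\Big\}.
\]

To describe it, let a \emph{design} be a random bounded interval $[A_-,A_+]$ taking finitely many values. It is \emph{$k$-flat} if
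\begin{equation}\label{eq:flat}
\E\int_{A_-}^{A_+}H\phi=(1-\alpha)\int_\R H\phi\qquad\text{for all polynomials $H$ of degree less than $k$}.
\end{equation}
Equivalently, $\P(A_-\le Z+y\le A_+)=1-\alpha+O(y^k)$ as $y\to0$, for an independent standard normal $Z$. Define
\[
\ell_k=\inf\{\E[A_+-A_-]:[A_-,A_+]\text{ is $k$-flat}\}.
\]
The \emph{jet} of $[a,b]$ is the vector in $\R^k$ of derivatives of $y\mapsto\P(a\le Z+y\le b)$ at $0$, of orders $0,\ldots,k-1$. We prove the next lemma in Appendix~\ref{app:design}.

\begin{lemma}\label{lem:design}
\begin{enumerate}
\item[(i)] $\ell_k$ is the maximum of $(1-\alpha)\int H\phi-d$ over polynomials $H$ of degree less than $k$ and numbers $d$ such that $\int_a^bH\phi\le d+b-a$ for all $a\le b$.
\item[(ii)] For $\ell>\ell_k$ there is a $k$-flat design of mean length less than $\ell$ whose intervals have jets that affinely span $\R^k$.
\item[(iii)] $\ell_1=\ell_2=2z_{1-\alpha/2}<\ell_3$, $\ell_{2j-1}=\ell_{2j}$ for all $j$, and $c_\alpha\sqrt k\le\ell_k\le C_\alpha\sqrt k$.
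\end{enumerate}
\end{lemma}

\paragraph{Notation.}
We write $\phi$, $\Phi$, and $z_p$ for the standard normal density, distribution function, and quantiles. With $F$ and $F_n$ the population and empirical distribution functions, put
\[
Y(t)=2\sqrt n\,(F(t)-\tfrac12),\qquad Z_n(t)=2\sqrt n\,(F_n(t)-\tfrac12),\qquad\lambda=\log^2n.
\]
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and $0$ off $(-\frac12,\frac12)$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $P$. Bounds hold for all sufficiently large $n$, uniformly over $\cP_\beta$.

\section{Private Confidence Intervals}

We build all our intervals from one private version of an order statistic. It gives optimal one-sided bounds directly. For two-sided intervals we add a correction to its distribution.

\subsection{A private order statistic}

Let $\Lambda$ be the distribution function of a standard Laplace variable $\xi$. For a center $z$ and scale $s$, consider the noisy rank $R=\lceil n/2+\sqrt n(z+s\xi)/2\rceil$, with $X_{(R)}=\pm\infty$ if $R$ is out of range. Set $\tau=2/(s\sqrt n)$ and
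\[
G(t)=\Lambda\Big(\frac{Z_n(t)-z}{s}\Big),\qquad g(t)=\tau\,\Lambda'\Big(\frac{Z_n(t)-z}{s}\Big).
\]
Then $G$ is the distribution function of $X_{(R)}$ given the data. Releasing $X_{(R)}$ would reveal an observation, so we smooth its law.

For an integer $J$ chosen later, let $K$ be a smooth signed kernel supported in $[-1,1]$, with integral one and vanishing moments of degrees $1,\ldots,J\lceil\beta\rceil$. Write $K_h(x)=K(x/h)/h$, and for a large constant $C_0$ take
\[
h=C_0\Big(\frac1{n\eps}+\frac{\log n}{n}\Big).
\]

\begin{algorithm}[$\Endpt(z,s,\Gamma)$]
The input $\Gamma$ is a function that may depend arbitrarily on the data.
\begin{enumerate}
\item Compute $p=K_h'*G$, the floor $q=(12/\eps)\,|K_h'|*g$, and $m=\max\{p,q\}$.
\item Let $\bar\Gamma(t)$ be $\Gamma(t)$ clipped to $[-\eps m(t)/16,\ \eps m(t)/16]$.
\item Return a draw from the density proportional to $m+\bar\Gamma$ on $[-M-1,M+1]$.
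\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:privacy}
If $\tau\le\eps/10$, then $\Endpt$ is $\eps/2$-differentially private.
\end{proposition}
\begin{proof}
Changing one observation moves $(Z_n(t)-z)/s$ by at most $\tau$. So $g$ and $q$ change by a factor of at most $e^\tau$, and $G$ changes by at most $e^\tau g$. Thus $p$ changes by at most $e^\tau\eps q/12\le\eps m/10$, and $m$ changes by a factor of at most $e^{\eps/10}$. The correction contributes a further factor of at most $(1+\eps/16)/(1-\eps/16)\le e^{\eps/7}$. The unnormalized density and its integral therefore each change by a factor of at most $e^{\eps/4}$.
\end{proof}

On typical data the floor is inactive near the median. The next lemma, proved in Appendix~\ref{app:endpoint}, records the consequences. Let $\cN=[\theta-\frac1{2M},\theta+\frac1{2M}]$.

\begin{lemma}\label{lem:endpoint}
Fix $a<1/2$ and $D\ge1$. Let $\eps\ge n^{-a}$, $|z|\le\lambda^2$, and $1/\lambda\le s\le\lambda$, and let $U$ be the output of $\Endpt$. If $C_0$ is large enough, there is an event $\cG$, not depending on $z$ or $s$, with $\P(\cG)\ge1-n^{-D}$, on which the following hold.
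\begin{enumerate}
\item[(i)] $\|Z_n-Y\|_\infty\le\log n$, and $[t-2h,t+2h]$ contains at most $Cnh$ observations for each $t\in\cN$.
\item[(ii)] $m=p\ge ng/(2M)$ on $\cN$, and $\int_{-M-1}^tm=K_h*G(t)+O(n^{-D})$ for $|t|\le M+1$. The total integral of $m$ is $1+O(n^{-D})$.
\item[(iii)] For any $\Gamma$, the conditional density of $U$ is at most $2\int|K_h|(t-r)\,dG(r)$ at $t\in\cN$, and at most $n^{-D}$ off $\cN$.
\end{enumerate}
Moreover, for any $\Gamma$,
\begin{equation}\label{eq:location}
\E\big|\sqrt n\,(U-\hat\theta_n)-z\sigma\big|\le Cs+o(1)(1+|z|).
\end{equation}
\end{lemma}

The advantage of smoothing linearly is that we can compute expectations. We have $\E G(t)=B_{z,s}(Y(t))$ for the known polynomial
\[
B_{z,s}(y)=\E\,\Lambda\Big(\frac{(2N-n)/\sqrt n-z}{s}\Big),\qquad N\sim\mathrm{Bin}\Big(n,\frac12+\frac y{2\sqrt n}\Big).
\]
For complex $y$, the likelihood ratio with respect to $\mathrm{Bin}(n,\frac12)$ has mean squared modulus $(1+|y|^2/n)^n$. Hence $|B_{z,s}(y)|\le e^{|y|^2/2}$, and each derivative of $B_{z,s}$ is bounded on compact sets, uniformly in $n,z,s$. For fixed $z$ and $s=1/\lambda$, the central limit theorem gives $B_{z,s}(y)\to\Phi(y-z)$, and by these bounds all derivatives converge as well.

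\subsection{One-sided bounds}

Take $s=1/\lambda$ and choose $z_n$ so that $B_{z_n,s}(0)=\alpha$. This is possible by continuity, and $z_n\to z_{1-\alpha}$ by monotonicity.

\begin{theorem}\label{thm:one-up}
Let $n^{-a}\le\eps\le1$ with $a<1/2$. For large enough constants $J$ and $C_0$, the bound $U_n=\Endpt(z_n,1/\lambda,0)$ is $\eps$-differentially private and efficient, and
\[
\err\big((-\infty,U_n]\big)\le C\sqrt n\Big(\frac1{n\eps}+\frac{\log n}n\Big)^{1+\beta}.
\]
\end{theorem}
\begin{proof}
Privacy follows from Proposition~\ref{prop:privacy} and efficiency from~\eqref{eq:location}. Let $b_j$ be the Taylor coefficients of $B_{z_n,s}$ at $0$. Since $|Y(r)|\le C\sqrt n\,h$ for $|r-\theta|\le h$, Lemma~\ref{lem:endpoint}(ii) gives
\[
\P(U_n<\theta)=\alpha+\sum_{j=1}^Jb_j\,(K_h*Y^j)(\theta)+O\big((\sqrt n\,h)^{J+1}+n^{-D}\big).
\]
Write $F(\theta+x)-\frac12=\pi(x)+O(|x|^{1+\beta})$, where $\pi$ has degree at most $\lceil\beta\rceil$, bounded coefficients, and $\pi(0)=0$. The kernel annihilates $\pi^j$ for $1\le j\le J$, so
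\begin{equation}\label{eq:bias}
|(K_h*Y^j)(\theta)|\le Cn^{j/2}h^{j+\beta}\le C\sqrt n\,h^{1+\beta}.
\end{equation}
Because $\sqrt n\,h$ is polynomially small, the remainder is negligible for large $J$ and $D$.
\end{proof}

\subsection{Two-sided intervals}

Now fix $\eps$, so that $h\asymp n^{-1}\log n$, and fix $k\ge2$ and $\ell>\ell_k$. Put $J=\lceil2\gamma_k\rceil$, which is at least $k$. The procedure has two ingredients.

\paragraph{A flat mixture.}
Take a design from Lemma~\ref{lem:design}(ii). To each of its intervals $[a,b]$ with $a<b$ we attach a \emph{component}, whose lower and upper endpoints have parameters $(z,s)=(a,1/\lambda)$ and $(b,1/\lambda)$. Its coverage polynomial is $B_{a,1/\lambda}-B_{b,1/\lambda}$. If $a=b$, the component returns the empty set and has polynomial $0$. We add a \emph{wide} component of weight $\eta=\lambda^{-3}$, with lower parameters $(-\lambda^2,1/\lambda)$ and upper parameters $(0,\lambda)$. Its purpose is to carry the correction.

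For the components from the design, the derivatives at $0$ of the coverage polynomials converge to jets that affinely span $\R^k$. For the wide component they are bounded. We can therefore change the design weights by $o(1)$ so that all weights sum to one and the weighted average $B$ of the coverage polynomials has exactly the form
\[
B(y)=1-\alpha+\sum_{j\ge k}b_jy^j.
\]
Let $\tilde B(y)=\sum_{j=k}^Jb_jy^j$.

\paragraph{A correction on $k$ scales.}
Set $h_1=h$ and $h_i=\lambda^{J+5}n^{-(i+1)/2}$ for $2\le i\le k$, and let $Y_i=K_{h_i}*Y$. For each $t$ define
\[
R_t(y)=\int K_h(t-r)\,\tilde B\big(y+Y(r)-Y_1(t)\big)\,dr,\qquad y_i=Y_1(t)-Y_i(t).
\]
Up to negligible terms, the uncorrected mixture has coverage error $R_\theta(Y_1(\theta))$. Let $S_t$ be the Abel--Goncharov interpolant of $R_t$: the polynomial of degree less than $k$ with
\begin{equation}\label{eq:goncharov}
S_t^{(k-i)}(y_i)=R_t^{(k-i)}(y_i),\qquad i=1,\ldots,k.
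\end{equation}
Explicitly,
\[
S_t(y)=\sum_{i=1}^kc_i\frac{y^{k-i}}{(k-i)!},\qquad
c_i=R_t^{(k-i)}(y_i)-\sum_{l<i}c_l\frac{y_i^{\,i-l}}{(i-l)!}.
\]
We will subtract $\rho(t)=S_t(Y_1(t))$ from the coverage.

Call $Y(r)-Y_1(t)$ and $y_2,\ldots,y_k$ \emph{local factors}. By induction, $c_i$ is a linear combination, with known bounded coefficients, of terms $\int K_h(t-r)\prod(\text{local factors})\,dr$. Each such term uses only the bandwidths $h_1,\ldots,h_i$ and has between $i$ and $J-k+i$ factors. Since $y_1=0$, the only term of $c_1$ with a single factor is a multiple of $\int K_h(t-r)(Y(r)-Y_1(t))\,dr=0$, and we drop it. Consequently,
\begin{equation}\label{eq:count}
\text{each term of $c_iY_1^{k-i}$ has at most $J$ factors, of which at least $\max\{i,2\}$ are local.}
\end{equation}

Every factor is affine in $F$. Split the indices $1,\ldots,n$ into $J$ groups of nearly equal size, and in the $j$th factor of each term replace $F$ by the empirical distribution function of group $j$. This defines a statistic $\hat\rho(t)$ with $\E\hat\rho(t)=\rho(t)$ and $|\hat\rho(t)|\le Cn^{J/2}$. Finally, let
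\[
\Gamma(t)=\frac1\eta\,\frac{d}{dt}\Big[\hat\rho(t)\,\chi\big(\bar Z_n(t)/\lambda\big)\Big],\qquad
\bar Z_n(t)=\frac1{2h}\int_{t-h}^{t+h}Z_n(r)\,dr.
\]

\begin{algorithm}[\textsc{FlatInterval}]
Draw a component according to the weights. Draw its endpoints $L$ and $U$ by two runs of $\Endpt$ with independent noise. Use the correction $\Gamma$ for the upper endpoint of the wide component, and no correction otherwise. Return $[L,U]$, which is empty if $L>U$.
\end{algorithm}

\begin{theorem}\label{thm:two-up}
For $C_0$ large enough, the output $C_n$ of \textsc{FlatInterval} is $\eps$-differentially private, has $\E_P|C_n|\le\ell\sigma(P)/\sqrt n$ for all $P\in\cP_\beta$, and satisfies
\[
\err(C_n)\le n^{-\gamma_k}(\log n)^{C_1},
\]
where $C_1$ depends only on $k$ and $\beta$.
\end{theorem}
\begin{proof}
Privacy follows by composing Proposition~\ref{prop:privacy} for the two endpoints. The length bound follows from~\eqref{eq:location}, since the wide component contributes $O(\eta\lambda^2/\sqrt n)=o(n^{-1/2})$.

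Take $D=\gamma_k+J/2$. Add to $\cG$ the requirement that each group's empirical version of $Y$ be uniformly within $\log n$ of $Y$. By the Dvoretzky--Kiefer--Wolfowitz inequality this costs probability $O(e^{-c\lambda})$.

\emph{The correction is not clipped on $\cG$.} Since $Y$ is monotone with slope at least $2\sqrt n/M$ near $\theta$, the cutoff $\chi(\bar Z_n/\lambda)$ is supported in $|t-\theta|\le M\lambda/\sqrt n$. It equals one at $\theta$. On its support, $Z_n(t)$ and every estimate of $Y_1(t)$ are at most $\lambda$ in absolute value. Only $O(\log n)$ observations lie within $2h$ of $t$. So every estimated local factor is at most $\lambda/\sqrt n$, and every estimate of $Y_l$ has derivative at most $\lambda/(\sqrt n\,h_l)$.

In a term of $c_iY_1^{k-i}$, differentiating a factor, the kernel, or the cutoff thus multiplies the resulting bound by at most $C/h_i$. By~\eqref{eq:count},
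\[
\eta\,|\Gamma(t)|\le C\lambda^J\max_{i\le k}\frac{n^{-\max\{i,2\}/2}}{h_i}\le C\lambda^{-5}\sqrt n .
\]
Hence $|\Gamma|\le C\sqrt n/\lambda^2$. For the wide upper endpoint, Lemma~\ref{lem:endpoint}(ii) gives $m\ge c\sqrt n/\lambda$ on the same set, so there is no clipping. As $\int\Gamma=0$, the correction adds $\hat\rho(\theta)/\eta$ to the conditional probability that $U<\theta$, up to $O(n^{-D})$.

\emph{Coverage.} By Lemma~\ref{lem:endpoint}(i) and (iii), $\P(L>U)$ is at most $O(n^{-D})$ plus a constant times the probability that the upper noisy rank exceeds the lower by less than $Cnh$. The latter is $O(e^{-c\lambda})$ for every component. Therefore
\begin{align*}
\P(\theta\in C_n)&=\int K_h(\theta-r)B(Y(r))\,dr-\E[\hat\rho(\theta)1_\cG]+O(n^{-D})\\
&=1-\alpha+(R_\theta-S_\theta)(y_*)+O(n^{-\gamma_k}),\qquad y_*=Y_1(\theta).
\end{align*}
As in~\eqref{eq:bias}, $|y_*-y_i|=|Y_i(\theta)|\le r_i:=C\sqrt n\,h_i^{1+\beta}$. The intervals $I_i=[y_*-r_i,y_*+r_i]$ are nested and decreasing. Let $E=R_\theta-S_\theta$. Then $|E^{(k)}|=|R_\theta^{(k)}|\le C$ on $I_1$, and $E^{(k-i)}$ vanishes at $y_i\in I_i$ by~\eqref{eq:goncharov}. Integrating $k$ times, each time on the next interval, gives
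\[
|E(y_*)|\le C\prod_{i=1}^k2r_i\le Cn^{k/2}\prod_{i=1}^kh_i^{1+\beta}.
\]
Since $\sum_{i\le k}(i+1)/2=k(k+3)/4$, this is $n^{-\gamma_k}$ times a power of $\log n$.
\end{proof}

\section{Lower Bounds and Asymptotic Rates}

We now show that no private interval improves on these rates. The proof starts from a nonzero $k$th derivative of the inclusion probability in a direction that moves the median. It uses privacy to replace that direction, one copy at a time, by directions that do not move the median.

\subsection{Privacy and the smoothness of coverage}

Let $P_0$ be uniform on $[-\frac12,\frac12]$. Fix a smooth odd function $v$ on this interval that vanishes on some $[-r_0,r_0]$ and has $\int_0^{1/2}v=1$. Its norm $\iota=\|v\|_2$ can be made arbitrarily close to $2$. For small $\theta$, the distribution $P_\theta$ with density $1+\theta v$ lies in $\cP_\beta$, has median $\theta$, and has $\sigma=\frac12$.

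For a density $f$, let $\Pi(t,f)=\P_f(t\in C_n)$. Randomly permuting the sample changes neither $\Pi$ nor privacy, so we assume that $C_n$ is symmetric in the data. Fix $k\ge1$ and $T>0$, and define
\[
W=\exp\Big((T+2)\Big|\frac1{\sqrt n}\sum_{i>k}v(X_i)\Big|\Big),\qquad
\mu(I)=\E_{P_0}\big[W\cdot\#\{\text{endpoints of $C_n$ in }I\}\big].
\]
Then $\mu$ is a measure with $\mu(\R)\le C$. We write $\partial_w$ for the derivative in $f$ along $w$.

\begin{lemma}\label{lem:smooth}
Let $C_n$ be $(\eps,\delta)$-private with $\delta\le\eps$. Let $f=1+\theta v+u$, where $|\theta|\le(T+1)/\sqrt n$ and $u$ is supported in $[-r_0,r_0]$ with $\int u=0$, $|u|\le\frac12$, and $\|u\|_1\le1/(n\eps)$. Let $j\le k$ and $l\le k+1$, and let $w_1,\ldots,w_j$ have integral zero. Put
\[
\mathsf D=\partial_v^{\,l}\partial_{w_1}\cdots\partial_{w_j},\qquad
\mathsf N=\eps^{\min\{j,1\}}\,n^{j+l/2}\prod_{i\le j}\|w_i\|_1.
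\]
Then for $t<t'$, with $C$ depending only on $k,T,v$,
\[
|\mathsf D\Pi(t,f)|\le C\mathsf N,\qquad
|\mathsf D\Pi(t,f)-\mathsf D\Pi(t',f)|\le C\mathsf N\big(\mu([t,t'])+\delta/\eps\big).
\]
\end{lemma}
\noindent See Appendix~\ref{app:smooth} for a proof. The lemma yields the following general lower bound.

\begin{proposition}\label{prop:lower}
Let $\beta\ge0$, $\eps\sqrt n\to\infty$, and $\delta=o(n^{-k/2})$, and let $C_n$ be $(\eps,\delta)$-private. Suppose that for some $\kappa,T>0$ and all $n$ in a subsequence,
\begin{equation}\label{eq:nondegenerate}
\big|\partial_v^k\Pi(t,1+tv)\big|\ge\kappa n^{k/2}
\end{equation}
on a set of $t\in[-T/\sqrt n,T/\sqrt n]$ of measure at least $\kappa/\sqrt n$. Then for large $n$ in the subsequence,
\[
\err(C_n)\ge c\,\eps^{-k(1+\beta)}\,n^{-\gamma_k}.
\]
\end{proposition}
\begin{proof}
In this proof, put $h_i=\zeta n^{-(i+1)/2}/\eps$ and $a_i=c_0h_i^{1+\beta}$, with small constants $\zeta,c_0\le1$. No constant $C$ below depends on $\zeta$.

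\emph{A starting point.} For $i\le k$ and $S\subset\{1,\ldots,i-1\}$, let $I_{i,S}(t)=t+\sum_{l\in S}h_l+[0,h_i]$. Fubini's theorem gives $\int\mu(I_{i,S}(t))\,dt=h_i\mu(\R)$. By averaging $\sum_{i,S}\mu(I_{i,S}(t))/h_i$, we find $t_0$ satisfying~\eqref{eq:nondegenerate} and
\begin{equation}\label{eq:light}
\mu(I_{i,S}(t_0))\le C\sqrt n\,h_i\qquad\text{for all }i,S.
\end{equation}

\emph{The induction.} Let $\Delta_w\Pi(t,f)=\Pi(t,f+w)-\Pi(t,f)$, and define
\[
Q_t(w_1,\ldots,w_j)=\partial_v^{\,k-j}\Delta_{w_1}\cdots\Delta_{w_j}\Pi(t,1+tv),\qquad
N_j=n^{k/2}a_1\cdots a_j.
\]
A difference is an average of derivatives, so the bounds of Lemma~\ref{lem:smooth} also hold for differences. We construct points $t_i\in\{t_{i-1},t_{i-1}+h_i\}$ and functions $w_i$ with integral zero and $\|w_i\|_1\le Ca_i$. The primitive $x\mapsto\int_{-1/2}^xw_i$ will vanish within $h_i/4$ of $t_i$, and we will have
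\begin{equation}\label{eq:induction}
|Q_{t_i}(w_1,\ldots,w_i)|\ge\kappa4^{-i}N_i.
\end{equation}
For $i=0$ this is~\eqref{eq:nondegenerate}.

For step $i$, write $t=t_{i-1}$, $t'=t+h_i$, and $w=(w_1,\ldots,w_{i-1})$. Let
\[
u_i(x)=\frac{d}{dx}\,a_i\chi\Big(\frac{x-t'}{h_i}\Big).
\]
The primitive of $u_i$ vanishes within $h_i/4$ of $t$. The primitive of $v$ is $-1$ near the origin, so that of $u_i+a_iv$ vanishes within $h_i/4$ of $t'$. Our two candidates for $(t_i,w_i)$ are therefore $(t,u_i)$ and $(t',u_i+a_iv)$.

We have $\|u_i\|_1\le Ca_i$ and $\|u_i\|_{C^\beta}\le Cc_0$, and $\sqrt n\,h_1\to0$. So for small $c_0$ and large $n$, every density that occurs below lies in $\cP_\beta$ and satisfies the conditions of Lemma~\ref{lem:smooth}.

To compare $Q_t$ with $Q_{t'}$, move the first argument of $\Pi$ using the lemma's second bound and~\eqref{eq:light}. Then move the density from $1+tv$ to $1+t'v$ using its first bound, with one more $\partial_v$. This gives
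\begin{align*}
|Q_{t'}(w)-Q_t(w)|&\le CN_{i-1}\,n^{(i-1)/2}\big(\sqrt n\,h_i+\delta/\eps\big)=o(N_{i-1}),\\
|Q_{t'}(w,u_i)-Q_t(w,u_i)|&\le CN_i\,n^{i/2}\big(\eps\sqrt n\,h_i+\delta\big)=(C\zeta+o(1))N_i.
\end{align*}
Next, we have the identity
\[
Q_{t'}(w,u_i+a_iv)-Q_{t'}(w,u_i)-a_iQ_{t'}(w)
=\int_0^{a_i}\partial_v^{\,k-i+1}\Delta_{w_1}\cdots\Delta_{w_{i-1}}\Delta_{u_i+rv}\Pi(t',1+t'v)\,dr.
\]
By the lemma's first bound, the right side is at most $CN_i\,\eps n^{(i+1)/2}a_i\le C\zeta N_i$ in absolute value. Adding the three estimates,
\[
\big|Q_{t'}(w,u_i+a_iv)-Q_t(w,u_i)-a_iQ_t(w)\big|\le(C\zeta+o(1))N_i.
\]
By induction, $a_i|Q_t(w)|\ge4\kappa4^{-i}N_i$. For small $\zeta$, the values of $Q$ at the two candidates thus differ by at least $2\kappa4^{-i}N_i$, and one of them satisfies~\eqref{eq:induction}.

\emph{Conclusion.} Since $|t_k-t_i|=o(h_i)$, the primitives of all the $w_i$ vanish at $t_k$. So each of the $2^k$ densities $1+t_kv+\sum_{i\in S}w_i$ has median $t_k$. The quantity $Q_{t_k}(w_1,\ldots,w_k)$ is an alternating sum of their coverage probabilities. Hence $2^k\err(C_n)\ge\kappa4^{-k}N_k$, which is the claim.
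\end{proof}

\subsection{Optimality of the one-sided rate}

\begin{theorem}\label{thm:one-low}
Let $\beta\ge0$, $\eps\sqrt n\to\infty$, and $\delta=o(n^{-1/2})$. Every efficient $(\eps,\delta)$-differentially private upper bound satisfies, for large $n$,
\[
\err\big((-\infty,U_n]\big)\ge c\sqrt n\,(n\eps)^{-(1+\beta)}.
\]
\end{theorem}
\begin{proof}
The laws $P_{y/\sqrt n}^n$ are contiguous to $P_0^n$, and under them $\sqrt n\,\hat\theta_n$ converges to $\mathsf N(y,\frac14)$. Efficiency at $P_0$ then gives
\[
\Pi\big(x/\sqrt n,\ 1+yv/\sqrt n\big)\to\Phi\big(z_{1-\alpha}+2(y-x)\big).
\]
The second derivatives in $y$ are locally bounded by Lemma~\ref{lem:smooth}, so the first derivatives converge. At $y=x$ their limit is $2\phi(z_{1-\alpha})>0$, for every $x$. Proposition~\ref{prop:lower} therefore applies with $k=1$.
\end{proof}

The proof uses efficiency only at the uniform distribution. The theorem applies to each tail of an interval that is asymptotically equivalent to the Wald interval. With $\alpha=\frac12$, it bounds from below the median bias of every private estimator asymptotically equivalent to the sample median.

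\subsection{The tradeoff between length and coverage}

For two-sided intervals we assume nothing beyond privacy and a bound on expected length.

\begin{theorem}\label{thm:two-low}
Fix $\eps$, $k\ge1$, and $\ell<\ell_{k+1}$, and let $\delta=o(n^{-k/2})$. Then $\mathfrak M_n(\ell)\ge cn^{-\gamma_k}$ for large $n$.
\end{theorem}
\begin{proof}
Otherwise there are private intervals $C_n=[L_n,U_n]$ that meet the length constraint and have $n^{\gamma_k}\err(C_n)\to0$ along a subsequence. We represent an empty interval by $L_n=U_n=\infty$. Choose $v$ so that $\ell'=\ell\iota/2<\ell_{k+1}$, and set
\[
\Pi_n(x,y)=\Pi\Big(\frac x{\iota\sqrt n},\ 1+\frac{yv}{\iota\sqrt n}\Big).
\]
Pass to a further subsequence along which, under $P_0$,
\[
\Big(\frac1{\iota\sqrt n}\sum_iv(X_i),\ \iota\sqrt nL_n,\ \iota\sqrt nU_n\Big)
\]
converges in distribution to some $(Z,L,U)$ in $\R\times[-\infty,\infty]^2$. Let $\psi(x,z)=\P(L\le x\le U\mid Z=z)$. The log-likelihood ratio at $y$ converges jointly to $yZ-y^2/2$. By Le Cam's third lemma~\cite[Theorem 6.6]{vdV98}, for all $y$ and all $x$ outside a countable set,
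\[
\Pi_n(x,y)\to\Pi_\infty(x,y):=\int\psi(x,z)\phi(z-y)\,dz.
\]
By Lemma~\ref{lem:smooth}, the first $k$ derivatives in $y$ converge too.

Since $\err(C_n)\to0$, we have $\Pi_\infty(x,x)=1-\alpha$ almost everywhere. For $1\le j\le k$ we also have $\partial_y^j\Pi_\infty(x,y)|_{y=x}=0$ almost everywhere. Otherwise Proposition~\ref{prop:lower} would give $\err(C_n)\ge cn^{-\gamma_j}\ge cn^{-\gamma_k}$. Hence for every polynomial $H$ of degree at most $k$,
\begin{equation}\label{eq:limit-flat}
\int\psi(x,z)\,(H\phi)(z-x)\,dz=(1-\alpha)\int H\phi\qquad\text{for almost every }x.
\end{equation}

Let $\mathsf{len}(z)=\int\psi(x,z)\,dx$. The length constraint says $\int\Pi_n(x,y)\,dx\le\ell'$, so Fatou's lemma gives $\int\mathsf{len}(z)\phi(z-y)\,dz\le\ell'$ for all $y$. Integrating over $|y|\le T+\sqrt T$ shows that $\int_{-T}^T\mathsf{len}\le2T(\ell'+o(1))$ as $T\to\infty$.

Take $(H,d)$ attaining $\ell_{k+1}$ in Lemma~\ref{lem:design}(i). Its constraint gives
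\[
\int\psi(x,z)\,(H\phi)(z-x)\,dx\le d+\mathsf{len}(z).
\]
Integrate this over $|z|\le T$. On the left, replacing the strip $|z|\le T$ by the strip $|x|\le T$ costs $O(1)$, because $\int|xH(x)|\phi(x)\,dx<\infty$. Now apply~\eqref{eq:limit-flat}, divide by $2T$, and let $T\to\infty$. We obtain $\ell_{k+1}=(1-\alpha)\int H\phi-d\le\ell'$, a contradiction.
\end{proof}

Combining Theorems~\ref{thm:two-up} and~\ref{thm:two-low} with Lemma~\ref{lem:design}(iii) gives the minimax rates.

\begin{corollary}
Fix $\eps\in(0,1]$, and let $\delta$ be zero or smaller than every power of $1/n$.
\begin{enumerate}
\item[(i)] If $\ell_k<\ell<\ell_{k+1}$, then for large $n$, with $\gamma_k$ as in~\eqref{eq:gamma},
\[
c\,n^{-\gamma_k}\le\mathfrak M_n(\ell)\le n^{-\gamma_k}(\log n)^{C_1}.
\]
The exponent $\gamma_k$ is of order $(1+\beta)\ell^4$, with constants depending only on $\alpha$.
\item[(ii)] Among intervals of expected length at most $(2z_{1-\alpha/2}+o(1))\sigma(P)/\sqrt n$, uniformly in $P$, the optimal coverage error is $n^{-(3+5\beta)/2}$ up to logarithmic factors. Here $\delta=o(1/n)$ suffices.
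\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is immediate. In (ii), the lower bound holds because $\ell_2<\ell_3$. For the upper bound, $C_1$ does not depend on $\ell$, so we may let $\ell$ decrease to $\ell_2$ sufficiently slowly in Theorem~\ref{thm:two-up}.
\end{proof}

\section{Discussion and conclusions}

For the median, privacy leaves the asymptotic length of a confidence interval unchanged but raises the best possible coverage error from zero to a power of $n$. The power depends on the smoothness of the density, which the non-private interval does not use at all. It also depends on whether one asks for accuracy in each tail or only in total. Any general theory of higher-order private inference must therefore assume more than the accuracy of a non-private procedure.

Several questions remain. Our bounds differ by logarithmic factors for fixed $\eps$, and we have determined the dependence on $\eps$ only for one-sided bounds. We do not treat the regime $\eps\lesssim n^{-1/2}$, where privacy noise dominates. The lower bounds use the fact that an interval has only two endpoints, so they do not cover confidence sets with many components. Finally, Theorem~\ref{thm:one-up} needs only a draw from an explicit univariate density, but \textsc{FlatInterval} has large logarithmic factors and serves mainly to establish the rate. A practical version would be of interest.

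\begin{thebibliography}{99}
\bibitem{AD20} H.~Asi and J.~C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
\bibitem{AS20} J.~Awan and A.~Slavkovi\'c. Differentially private inference for binomial data. \emph{Journal of Privacy and Confidentiality}, 10, 2020.
\bibitem{Beran87} R.~Beran. Prepivoting to reduce level error of confidence sets. \emph{Biometrika}, 74, 1987.
\bibitem{CCF22} S.~Calonico, M.~D. Cattaneo, and M.~H. Farrell. Coverage error optimal confidence intervals for local polynomial regression. \emph{Bernoulli}, 28, 2022.
\bibitem{CDK24} K.~Chadha, J.~C. Duchi, and R.~Kuditipudi. Resampling methods for private statistical inference. arXiv:2402.07131, 2024.
\bibitem{CH93} S.~X. Chen and P.~Hall. Smoothed empirical likelihood confidence intervals for quantiles. \emph{Annals of Statistics}, 21, 1993.
\bibitem{Davis63} P.~J. Davis. \emph{Interpolation and Approximation}. Blaisdell, 1963.
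\bibitem{DGMSS22} J.~Drechsler, I.~Globus-Harris, A.~McMillan, J.~Sarathy, and A.~Smith. Non-parametric differentially private confidence intervals for the median. arXiv:2106.10333, 2021.
\bibitem{HJ95} P.~Hall and B.-Y. Jing. Uniform coverage bounds for confidence intervals and Berry--Esseen theorems for Edgeworth expansion. \emph{Annals of Statistics}, 23, 1995.
\bibitem{KMRSSU23} G.~Kamath, A.~Mouzakis, M.~Regehr, V.~Singhal, T.~Steinke, and J.~Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334, 2023.
\bibitem{KV18} V.~Karwa and S.~Vadhan. Finite sample differentially private confidence intervals. In \emph{ITCS}, 2018.
\bibitem{PSLM26} S.~Pandey, P.~Sarkar, P.-L. Loh, and D.~Mukherjee. One-shot private confidence regions via resampling. arXiv:2610.08460, 2026.
\bibitem{SSVL25} T.~Shoham, M.~Shenfeld, N.~Velner-Harris, and K.~Ligett. Differentially private nonparametric confidence intervals under minimal distributional assumptions. arXiv:2511.01303, 2025.
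\bibitem{Smith11} A.~Smith. Privacy-preserving statistical estimation with optimal convergence rates. In \emph{STOC}, 2011.
\bibitem{TVZ20} C.~Tzamos, E.-V. Vlatakis-Gkaragkounis, and I.~Zadik. Optimal private median estimation under minimal distributional assumptions. arXiv:2011.06202, 2020.
\bibitem{vdV98} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{ZZ05} R.~Zieli\'nski and W.~Zieli\'nski. Best exact nonparametric confidence intervals for quantiles. \emph{Statistics}, 39, 2005.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

The coordinates of the jet of $[a,b]$ are the integrals $\int_a^b\mathrm{He}_j\,\phi$ of the Hermite polynomials with $j<k$. Linear functionals of jets thus correspond to polynomials of degree less than $k$. Let $\mathcal M$ be the convex hull of all jets and $m_0=(1-\alpha,0,\ldots,0)$.

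We claim that $m_0$ is interior to $\mathcal M$. Otherwise some $H\ne0$ has $\int_a^bH\phi\le(1-\alpha)\int H\phi$ for all $a\le b$. Taking $a=b$ gives $\int H\phi\ge0$, and letting $[a,b]\uparrow\R$ gives $\int H\phi\le0$. Then $H\le0$ and $\int H\phi=0$, so $H=0$, a contradiction.

\emph{Part (i).} Averaging the constraint over a $k$-flat design shows that every feasible $(H,d)$ has value at most $\ell_k$. Conversely, let $V(m)$ be the infimum of the mean lengths of designs with mean jet $m$. This is a finite convex function on $\mathcal M$, so it has a subgradient $H$ at $m_0$. At the jet of $[a,b]$, the subgradient inequality gives
\[
b-a\ge\ell_k+\int_a^bH\phi-(1-\alpha)\int H\phi.
\]
So $d=(1-\alpha)\int H\phi-\ell_k$ is feasible and attains $\ell_k$.

\emph{Part (ii).} Some finite set of jets contains $m_0$ in the interior of its convex hull. It supports a $k$-flat design with all weights positive. Mix a small multiple of this design with a nearly optimal one.

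\emph{Part (iii).} Symmetrizing a design about zero preserves its length and enforces~\eqref{eq:flat} for odd $H$, so $\ell_{2j-1}=\ell_{2j}$. With $z=z_{1-\alpha/2}$, the interval $[-z,z]$ gives $\ell_2\le2z$. For any $H$, the choice $d=\int(H\phi-1)_+$ is feasible. Take $H=1/\phi(z)+r(x^2-1)$. At $r=0$ the value is $2z$, so $\ell_1\ge2z$. Its derivative in $r$ at $0$ is $-\int_{-z}^z(x^2-1)\phi=2z\phi(z)>0$, so $\ell_3>2z$.

For the growth of $\ell_k$, take $H=\sqrt{2\pi}\sum_{2i<k}(x^2/2)^i/i!$. Then $0\le H\phi\le1$, so $d=0$ is feasible and
\[
\ell_k\ge(1-\alpha)\sqrt{2\pi}\sum_{2i<k}\binom{2i}i4^{-i}\ge c_\alpha\sqrt k.
\]

For the reverse bound, let $(H,d)$ be optimal, so that $d\ge0$ and $\int H\phi>0$. Let $T=C_2\sqrt k$, and let $S$ be the maximum of $|\int_a^bH\phi|$ over $[a,b]\subset[-T,T]$. By Markov's polynomial inequality, $|H|$ exceeds half its maximum over $[-\sqrt k,\sqrt k]$ on a subinterval of length $ck^{-3/2}$. That maximum is therefore at most $C^kS$. Chebyshev's growth bound gives $|H(x)|\le(2C|x|/\sqrt k)^kS$ for $|x|\ge\sqrt k$. For $C_2$ large in terms of $\alpha$, it follows that $\int_{|x|>T}|H|\phi\le\alpha S/3$.

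Put $d'=d+2T$. Every integral of $H\phi$ over a subinterval of $[-T,T]$ is at most $d'$. Subtracting the two complementary subintervals from $[-T,T]$ shows that it is also at least $-2d'-S/3$. Thus $S\le3d'$ and $\int H\phi\le(1+\alpha)d'$. We conclude that $\ell_k\le(1-\alpha^2)d'-d\le2T$. \qed

\section{Proof of Lemma~\ref{lem:endpoint}}\label{app:endpoint}

Let $\eta_0=1/(8M\|K'\|_1)$. Define $\cG$ as the event that $\|Z_n-Y\|_\infty\le\log n$ and
\begin{equation}\label{eq:increments}
|F_n(r)-F_n(t)-f(t)(r-t)|\le\eta_0h\qquad\text{for all $t\in\cN$ and }|r-t|\le2h.
\end{equation}
The first condition fails with probability at most $2e^{-\lambda/2}$, by the Dvoretzky--Kiefer--Wolfowitz inequality. For the second, the population increments equal $f(t)(r-t)+o(h)$ because $\beta>0$. Bernstein's inequality on a grid of mesh $ch$, together with monotonicity, bounds the failure probability by $Ch^{-1}e^{-cnh}$. Since $nh\ge C_0\log n$, we get $\P(\cG)\ge1-n^{-D}$ for large $C_0$. Part (i) follows.

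Work on $\cG$, and let $t\in\cN$ and $|r-t|\le h$. We have $\tau nh\le2\lambda\sqrt n\,h\to0$, and $\log\Lambda'$ is Lipschitz. So
\[
g(r)=(1+o(1))g(t),\qquad G(r)-G(t)=(1+o(1))\,ng(t)\,(F_n(r)-F_n(t)).
\]
Using $\int K_h'=0$, $\int K_h'(t-r)(r-t)\,dr=1$, and~\eqref{eq:increments}, we obtain
\[
p(t)\ge ng(t)\big(f(t)-\eta_0\|K'\|_1-o(1)\big)\ge\frac{ng(t)}{2M},\qquad
q(t)\le\frac{13\|K'\|_1}{C_0}\,ng(t).
\]
Hence $m=p$ on $\cN$ for large $C_0$.

If $t\notin\cN$ and $|r-t|\le h$, then $|Z_n(r)-z|/s\ge c\sqrt n/\lambda$. So $g(r)$ and $|G(r)-1\{t>\theta\}|$ are at most $e^{-c\sqrt n/\lambda}$, and $|p(t)|$ and $q(t)$ are at most $e^{-n^{1/4}}$. Since $p=(K_h*G)'=\int K_h(\cdot-r)\,dG(r)$, this proves (ii). Part (iii) follows because $|\bar\Gamma|\le m/16$.

By (iii) and $\sqrt n\,h\to0$, it is enough to prove~\eqref{eq:location} for $X_{(R)}$ clipped to $[-M-1,M+1]$. Write $X_{(j)}=F^{-1}(V_{(j)})$ with uniform order statistics $V_{(j)}$, and let $j_0=\lceil n/2\rceil$. Outside an event of probability $O(e^{-n^{1/5}})$, both $X_{(R)}$ and $X_{(j_0)}$ lie within $n^{-1/4}$ of $\theta$. In that case
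\[
X_{(R)}-\hat\theta_n=2\sigma(1+o(1))\,(V_{(R)}-V_{(j_0)}).
\]
Given $R$, the last difference has mean $(R-j_0)/(n+1)$ and variance at most $|R-j_0|/n^2$. Substituting $R-j_0=\sqrt n(z+s\xi)/2+O(1)$ gives~\eqref{eq:location}. \qed

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Let $\varphi_t(x)=\P(t\in C_n\mid x)$. Since $u$ and $v$ have disjoint supports, $f=(1+u)(1+\theta v)$. By symmetry,
\begin{equation}\label{eq:derivative}
\mathsf D\Pi(t,f)=\frac{n!}{(n-j)!}\int\varphi_t(x)\prod_{i\le j}w_i(x_i)\prod_{i>j}(1+u(x_i))\ \partial_\theta^{\,l}\prod_{i>j}(1+\theta v(x_i))\,dx.
\end{equation}
For complex $\theta$ we have $|1+\theta v|\le\exp(v\operatorname{Re}\theta+|\theta|^2v^2/2)$. Cauchy's estimate on a circle of radius $1/\sqrt n$ therefore bounds the last factor of~\eqref{eq:derivative} by $Cn^{l/2}W$. Replacing uniform coordinates by coordinates of density $1+u$ does not change the law of $W$, and $\E_{P_0}W\le C$.

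For any event $E$ concerning the output and neighboring $x,x'$, privacy gives
\begin{equation}\label{eq:dp}
|\P(E\mid x)-\P(E\mid x')|\le2\eps\,\P(E\mid x)+\delta.
\end{equation}
If $j\ge1$, then $\int w_1=0$ lets us replace $\varphi_t(x)$ in~\eqref{eq:derivative} by $\varphi_t(x)-\varphi_t(0,x_2,\ldots,x_n)$, which is at most $3\eps$ in absolute value. If $j=0$ we use $\varphi_t\le1$. This proves the first bound.

For the second bound, let $b(x)$ be the conditional probability that $C_n$ has an endpoint in $[t,t']$. The function $\varphi_t-\varphi_{t'}$ is the difference of the probabilities of two disjoint events, each of which forces an endpoint in $[t,t']$. So $|\varphi_t-\varphi_{t'}|\le b$. By~\eqref{eq:dp}, changing $x_1$ changes $\varphi_t-\varphi_{t'}$ by at most $2\eps b+2\delta$. Arguing as above, it remains to show that for all fixed $x_1,\ldots,x_k$,
\begin{equation}\label{eq:hybrid}
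\int bW\prod_{i>k}(1+u(x_i))\,dx_{k+1}\cdots dx_n\le C\big(\mu([t,t'])+\delta/\eps\big).
\end{equation}

Let $A_i$ be the left side with the factor $1+u$ kept only on coordinates $k+1,\ldots,i$. Since $W$ does not depend on the first $k$ coordinates, group privacy in those coordinates gives $A_k\le C(\mu([t,t'])+\delta)$.

For $i>k$, integrate out the coordinates other than $x_i$, and write $A_{i-1}=\int\omega$ and $A_i=\int(1+u)\omega$ with $\omega\ge0$. The weight $W$ is constant as $x_i$ ranges over $[-r_0,r_0]$. By~\eqref{eq:dp}, the oscillation of $\omega$ on that interval is at most $2\eps$ times its infimum there, plus $C\delta$. The infimum is at most $A_{i-1}/(2r_0)$. Since $\int u=0$ and $\|u\|_1\le1/(n\eps)$,
\[
A_i\le A_{i-1}+\frac Cn\Big(A_{i-1}+\frac\delta\eps\Big).
\]
Iterating gives $A_n\le C(A_k+\delta/\eps)$, which proves~\eqref{eq:hybrid}. \qed

\end{document}
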